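\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumptionA}{}
\renewcommand{\theassumptionA}{A\arabic{assumptionA}}
\newtheorem{assumptionS}{}
\renewcommand{\theassumptionS}{S\arabic{assumptionS}}

\begin{document}

\title{Gradient-free smoothing minimises the empirical zero--one risk to leading order under a high-dimensional Gaussian design}
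\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent on a Gaussian smoothing of the objective, with a decreasing smoothing parameter, can be run on functions that are discontinuous and observed with noise. We determine the value it reaches on the empirical zero--one risk of a linear classifier, whose minimisation is NP-hard in the worst case. There are $n$ observations, $d$ parameters and standard Gaussian covariates. The conditional mean of the label changes sign linearly across a hyperplane, with a slope that may vary between two positive constants and has mean $\bar a$. When $d\to\infty$ and $n/d\to\infty$, however slowly, we show that the minimum lies $(9/(4\sqrt{2\pi})+o(1))\,\bar a^{-1/3}(d/n)^{2/3}$ below the empirical risk of the Bayes rule. We also obtain the exact asymptotic error of the minimiser, Manski's maximum score estimator. If moreover $\log n=o(d)$, then mollification, and model-based search with suitably tempered weights, close all but an arbitrarily small fraction of this gap in polynomially many iterations, with probability tending to one. This holds for slow schedules, from any bounded starting point, and even with one observation per iteration.
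\end{abstract}

\section{Introduction}

Let $l(\theta)=\E[\ell(\theta,U)]$ be a possibly discontinuous function on $\R^d$, of which only the noisy values $\ell(\theta,U)$ are available. \citet{ACFG25} study recursions that perform stochastic gradient descent on a smooth approximation of $l$ while the amount of smoothing decreases. The simplest such approximation is
\begin{equation}\label{eq:L}
L_\gamma(\theta)=\E\big[l(\theta+\sqrt\gamma Z)\big],\qquad Z\sim\mathcal N_d(0,I).
\end{equation}
Their conclusions concern the convergence to zero of the smoothed gradient along the iterates. Their motivating example, however, is a piecewise constant classification risk. For such a function, $\nabla L_\gamma(\theta)\to0$ as $\gamma\to0$ at every point outside the discontinuity set, good or bad. The question that matters to a user is thus left open: how low is the value that the algorithm finds?

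We answer it for the basic objective of this kind. Given covariates $z_i=(z_i^0,w_i)\in\R\times\R^d$ and labels $y_i\in\{-1,1\}$, let
\begin{equation}\label{eq:risk}
l(\theta)=\frac1n\sum_{i=1}^n\one\big\{y_i\neq\sgn(z_i^0+\ip{w_i}{\theta})\big\},\qquad\theta\in\R^d,
\end{equation}
with $\sgn(0)=-1$. As usual, the first coefficient is set to one to remove the scale invariance. A minimiser of \eqref{eq:risk} is a maximum score estimator \citep{Manski}. In the worst case, even crude approximate minimisation of the zero--one risk is NP-hard \citep{GR}.

We assume that the covariates are standard Gaussian, that the Bayes rule is linear with a bounded parameter $\theta_*$, and that the regression function crosses zero with a slope bounded above and below. Throughout,
\[
\rho=(d/n)^{1/3}.
\]
At distance of order $\rho$ from $\theta_*$, the random roughness of $l$ is as large as its mean, and the minimum is attained there. We prove two results as $d\to\infty$ and $\rho\to0$.

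First, we find the exact asymptotics of the gap $l(\theta_*)-\min l$, and of the estimation error and excess risk of the minimiser (Theorem~\ref{thm:static}). Second, if $\log n=o(d)$, slowly annealed smoothing recursions return in polynomial time a point $\theta_N$ with
\[
l(\theta_N)-\min l\le\varepsilon\,\big(l(\theta_*)-\min l\big),
\]
for any fixed $\varepsilon>0$ and with probability tending to one (Theorem~\ref{thm:algo}). In this sense they are global optimisers of \eqref{eq:risk}.

The mechanism is the heat equation $\partial_\gamma L_\gamma=\frac12\tr\nabla^2L_\gamma$. In the descent lemma of \citet{ACFG25}, the variation of $L_\gamma$ with $\gamma$ is an error term. Here it is the source of the progress. The iterates stay near local minima of $L_\gamma$, where the Hessian is nonnegative. On a rough objective its eigenvalues are widely spread, so its trace must be large, and the value falls quickly as $\gamma$ decreases. Integrated over all scales, this forced descent equals the depth of the global minimum.

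Section~\ref{sec:general} states the descent principle for an arbitrary bounded measurable objective. Section~\ref{sec:appl} applies it to \eqref{eq:risk}, and Section~\ref{sec:lit} discusses earlier work. An example is given in Section~\ref{sec:example} and the proofs are in Section~\ref{sec:proofs}.

\section{Main results and discussion}

\subsection{General descent along the heat flow}\label{sec:general}

In this subsection $\ell\colon\R^d\times\mathsf U\to[0,1]$ is any measurable function. Fix $M\ge2$. At iteration $k=0,\dots,N-1$, draw independently $U$ and $Z^1,\dots,Z^M\sim\mathcal N_d(0,I)$, and let $X^j=\theta_k+\sqrt{\gamma_k}Z^j$. We consider Monte Carlo versions of the two schemes of \citet{ACFG25}. The first is mollification,
\begin{equation}\label{eq:moll}
\theta_{k+1}=\theta_k-\beta_k\gamma_k^{-1/2}\big(\ell(X^1,U)-\ell(X^2,U)\big)Z^1 .
\end{equation}
The second is model-based search with self-normalised weights, applied to $\eta\ell$ for a small $\eta>0$:
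\begin{equation}\label{eq:model}
\theta_{k+1}=\theta_k-\beta_k\gamma_k^{-1}\Big(\theta_k-\sum_{j=1}^Mp_jX^j\Big),\qquad p_j=\frac{e^{-\eta\ell(X^j,U)}}{\sum_{i=1}^Me^{-\eta\ell(X^i,U)}}.
\end{equation}
The schedules are described by $\eta\in(0,1)$ and a number $K\ge\max\{d,M\}$.

\begin{assumptionS}\label{S1}
The sequences $(\beta_k)$ and $(\gamma_k)$ are deterministic, with $\gamma_k\in[1/K,K]$ and $0\le\gamma_k-\gamma_{k+1}\le K/N$.
\end{assumptionS}
\begin{assumptionS}\label{S2}
For \eqref{eq:moll}, $N=\lceil\eta^{-7/4}\rceil$ and $\beta_k\in[\eta/K,\eta]$. For \eqref{eq:model}, $N=\lceil\eta^{-15/4}\rceil$ and $\beta_k\in[\eta^2/K,\eta^2]$.
\end{assumptionS}

Let $\mathcal M(\gamma)=\{\theta:\|\nabla L_\gamma(\theta)\|\le1/K,\ \nabla^2L_\gamma(\theta)\succeq-I/K\}$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_\star$ with the following property. Assume that \ref{S1}--\ref{S2} hold with $\eta\le K^{-C_\star}$, and let $(\theta_k)$ follow \eqref{eq:moll} or \eqref{eq:model} from any $\theta_0$. Then
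\begin{enumerate}
\item $\displaystyle\frac1N\sum_{k<N}\P\big(\theta_k\notin\mathcal M(\gamma_k)\big)\le\eta^{1/9}$,
\item $\displaystyle\E\max_{0\le j\le N}\Big\{L_{\gamma_N}(\theta_N)-L_{\gamma_j}(\theta_j)+\frac12\sum_{k=j}^{N-1}(\gamma_k-\gamma_{k+1})\tr\nabla^2L_{\gamma_k}(\theta_k)\Big\}\le\eta^{1/9}$.
\end{enumerate}
\end{theorem}

No noise is added to escape saddle points, since the Monte Carlo error is enough. The theorem turns any lower bound on $\tr\nabla^2L_\gamma$ over $\mathcal M(\gamma)$ into a guarantee on the final value.

\subsection{Application to the empirical zero--one risk}\label{sec:appl}

From now on $l$ is given by \eqref{eq:risk}, the observations being independent copies of $(z,y)$, with $z=(z^0,w)$. For $\theta_*\in\R^d$ let $\varsigma=\|(1,\theta_*)\|$ and $t=(z^0+\ip{w}{\theta_*})/\varsigma$, and let $z^\perp$ be the component of $z$ orthogonal to $(1,\theta_*)$. The constants $C_0\ge1$ and $\bar a$ below do not depend on $(n,d)$; everything else may.

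\begin{assumptionA}\label{A1}
$z\sim\mathcal N_{d+1}(0,I)$ and $\|\theta_*\|\le C_0$.
\end{assumptionA}
\begin{assumptionA}\label{A2}
There is a measurable function $a$ with values in $[1/C_0,C_0]$ and $\E[a(z^\perp)]=\bar a$, such that $\zeta(z)=\E[y\mid z]$ satisfies
\[
\sgn(t)\,\zeta(z)\ge\min\{|t|,1\}/C_0,\qquad|\zeta(z)-t\,a(z^\perp)|\le C_0t^2 .
\]
\end{assumptionA}

The slope $a$ may depend on all the covariates, so the label noise can be heteroskedastic of unknown form. Let $\mathcal R(\theta)$ be the population risk, and let $\angle(\theta,\theta')$ be the angle between $(1,\theta)$ and $(1,\theta')$.

\begin{theorem}\label{thm:static}
Assume that \ref{A1}--\ref{A2} hold and that $d\to\infty$ and $n/d\to\infty$. Then, in probability,
\[
\frac{l(\theta_*)-\min l}{\rho^2}\longrightarrow\mathcal A:=\frac{9}{4\sqrt{2\pi}}\,\bar a^{-1/3}.
\]
Moreover, every estimator $\hat\theta$ with $l(\hat\theta)\le\min l+o_\P(\rho^2)$ satisfies, in probability,
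\[
\frac{\angle(\hat\theta,\theta_*)}{\rho}\longrightarrow\sqrt{\frac32}\;\bar a^{-2/3},\qquad\frac{\mathcal R(\hat\theta)-\mathcal R(\theta_*)}{\rho^2}\longrightarrow\frac{\mathcal A}3 .
\]
\end{theorem}

For the algorithms, let $\ell(\theta,U)$ be the error rate of $\theta$ on a mini-batch $U$ drawn uniformly from the data. Any batch size is allowed, including one.

\begin{theorem}\label{thm:algo}
Assume that \ref{A1}--\ref{A2} hold and that $d\to\infty$, $n/d\to\infty$ and $\log n=o(d)$. There is an absolute constant $p$ and, for every $\varepsilon>0$, a constant $c_\varepsilon=c_\varepsilon(C_0,\bar a)>0$, with the following property. Fix $M\ge2$ and a non-increasing Lipschitz function $\mathsf s\colon[0,1]\to(0,\infty)$ with $\mathsf s(0)\ge1/c_\varepsilon$ and $\mathsf s(1)\le c_\varepsilon$. Let $K=n^2$ and $\eta=n^{-p}$, let $N$ and $(\beta_k)$ be as in \ref{S2}, and let
\[
\gamma_k=\rho^2\,\mathsf s(k/N)/d .
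\]
If $(\theta_k)$ follows \eqref{eq:moll} or \eqref{eq:model} from a point with $\|\theta_0\|\le C_0$, then
\[
\P\big(l(\theta_N)\le\min l+\varepsilon\rho^2\big)\longrightarrow1 .
\]
\end{theorem}

The probability is over the data and the algorithm. The number of iterations is $O(n^{4p})$. The schedule requires no knowledge of $\theta_*$ or of $\zeta$ beyond the constants in \ref{A1}--\ref{A2}.

\begin{remark}
Since $n/d$ may grow arbitrarily slowly, the conclusions hold to any prescribed accuracy and confidence once $d$ and $n/d$ exceed large enough constants (with $(\log n)/d$ small enough, for Theorem~\ref{thm:algo}). In particular, $n$ may be proportional to $d$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:algo} is about optimisation. It bounds the value of $\theta_N$, not its distance to an exact minimiser. Nor does it say that minimising $l$ is statistically optimal: by Theorem~\ref{thm:static}, an estimator with error $o_\P(\rho)$ cannot minimise $l$ to within $o_\P(\rho^2)$.
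\end{remark}

\subsection{Links to the literature}\label{sec:lit}

The recursions are taken from \citet{ACFG24,ACFG25}. Global guarantees for smoothing with a decreasing parameter are known when the smoothed objectives are convex in a region that the iterates can track \citep[e.g.,][]{Hazan,Yi}. Our argument uses no such convexity and does not follow a particular minimiser.

In fixed dimension, \citet{KP} proved the $n^{-1/3}$ rate and the limit law of the maximum score estimator. In growing dimension, \citet{MBR} obtained the rate $(d/n)^{1/3}$ up to logarithmic factors, for more general designs than ours. We are not aware of an earlier proof of exact constants in this regime. Exact computation relies on mixed integer programming \citep{FS}. The usual alternatives change the objective, by smoothing it \citep{Horowitz} or by using a surrogate loss \citep{LLSW}. \citet{ZLC} and \citet{DKTZ} use smoothed zero--one losses to approach the \emph{population} minimiser in polynomial time. Our localisation step uses the same kind of sign property of the population gradient as the latter paper. The main difficulty addressed here starts after that step.

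Several of our tools come from spin glass theory. \citet{Subag} showed how to gain energy at the rate set by the edge of the Hessian spectrum, and we borrow his proof that the semicircle law holds at all points at once. \citet{Sellke} showed that low temperature Langevin dynamics does at least as well as the worst approximate local optimum; see also \citet{Jin} on escaping saddle points. Theorem~\ref{thm:general} is a time-inhomogeneous, gradient-free relative of these results. The minimum of a Gaussian field with isotropic increments was studied by \citet{FySo} and \citet{Klimovsky}, and we evaluate it with the formula of \citet{CS}. The exponent $\Sigma$ in Lemma~\ref{lem:gausslocal} comes from the count of critical points initiated by \citet{Fyodorov}; approximate critical points are treated by \citet{HS}. The passage to a Gaussian field is in the spirit of \citet{DMS} and uses the interpolation of \citet{CCK}. Finally, \citet{MZ} analyse message passing algorithms for related non-convex objectives at fixed $n/d$. Their comparison with the true optimum goes through a conjectured formula, whereas for large $n/d$ we prove both sides.

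\section{Example: Heteroskedastic logistic noise}\label{sec:example}

Let $y=\sgn(t+\sigma_0(z)e)$, where $e$ is standard logistic and independent of $z$. Let $\sigma_0$ be Lipschitz and bounded away from zero and infinity, uniformly in $d$. Then $\zeta(z)=\tanh(t/(2\sigma_0(z)))$, and \ref{A2} holds with $a=1/(2\sigma_0(z^\perp))$, provided its mean is held fixed. The function $\sigma_0$ affects the limits in Theorem~\ref{thm:static} only through this mean.

If $\bar a=1$, the best linear classifier makes about $0.898\,n^{1/3}d^{2/3}$ fewer training errors than the Bayes rule. Its test error exceeds the Bayes risk by about $0.299\,(d/n)^{2/3}$. With batches of size one, an iteration of \eqref{eq:moll} only asks whether two random classifiers label one random observation correctly. By Theorem~\ref{thm:algo}, polynomially many such questions recover, say, $99\%$ of the possible reduction in training errors.

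\section{Conclusion and future work}

Under \ref{A1}--\ref{A2} and in the regime of Theorem~\ref{thm:algo}, two simple gradient-free recursions solve a discontinuous and noisy problem globally, to leading order. Several questions remain.

The exponent $p$ produced by the proof is large, and we have not tried to reduce it. The Gaussian design is used to obtain an isotropic limit. At a fixed moderate value of $n/d$ we make no claim of optimality. The weights in \eqref{eq:model} are tempered so that its drift is close to that of \eqref{eq:moll}. Untempered or adaptively scaled weights are not covered, and neither is the pairwise AUC risk used in the experiment of \citet{ACFG25}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

In this subsection $A\lesssim B$ means $A\le K^CB$ for an absolute constant $C$. Let $g_k$ and $H_k$ be the gradient and Hessian of $L_{\gamma_k}$ at $\theta_k$. Write $D_k=\theta_{k+1}-\theta_k$ and $e_k=\gamma_k-\gamma_{k+1}$, and let $\E_k$ denote expectation given the past. Let $b_k=\beta_k$ for \eqref{eq:moll} and $b_k=(1-1/M)\eta\beta_k$ for \eqref{eq:model}. In both cases
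\begin{equation}\label{eq:bk}
b_k\le\eta,\qquad\eta^{-3/4}\lesssim Nb_k\lesssim\eta^{-3/4},\qquad b_k\eta\lesssim\beta_k^2\lesssim b_k\eta .
\end{equation}
Since $0\le l\le1$, differentiating the Gaussian kernel shows that all derivatives of $(\theta,\gamma)\mapsto L_\gamma(\theta)$ of order at most four are $\lesssim1$ on $\R^d\times[1/K,K]$.

\subsubsection{Moments of one step}

\begin{lemma}\label{lem:step}
We have $\|\E_kD_k+b_kg_k\|\lesssim b_k\eta$ and $\E_k\|D_k\|^3\lesssim(b_k\eta)^{3/2}$. If $H_k$ has an eigenvalue below $-1/K$, then $\E_k\ip{v}{D_k}^2\gtrsim b_k\eta$ for all unit vectors $v$.
\end{lemma}
\begin{proof}
The third moment bound follows from \eqref{eq:bk}. For \eqref{eq:moll}, $\E_kD_k=-b_kg_k$ exactly. By Jensen's inequality in $U$,
\[
\E_k\big[(\ell(X^1,U)-\ell(X^2,U))^2\mid Z^1\big]\ge\Var_k\,l(X^2).
\]
For a unit vector $u$ we have $\gamma_ku^\top H_ku=\Cov_k(l(X^2),\ip{u}{Z^2}^2)$. Hence this variance is at least $\gamma_k^2\|H_k\|^2/2$, which gives the last claim.

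For \eqref{eq:model}, $D_k=\beta_k\gamma_k^{-1/2}\sum_jp_jZ^j$, and
\[
Mp_j=1-\eta\Big(\ell(X^j,U)-\frac1M\sum_i\ell(X^i,U)\Big)+O(\eta^2).
\]
This gives the first claim. It also shows that the $L^2$ norm of $\ip{v}{\sum_jp_jZ^j}$ is at least $M^{-1/2}-O(\eta)\gtrsim1$, which gives the last one.
\end{proof}

\subsubsection{Descent}

By Taylor's formula, the heat equation and Lemma~\ref{lem:step},
\[
L_{\gamma_{k+1}}(\theta_{k+1})-L_{\gamma_k}(\theta_k)+\tfrac12e_k\tr H_k=-b_k\|g_k\|^2+\ip{g_k}{D_k-\E_kD_k}+r_k,
\]
where $\E|r_k|\lesssim b_k\eta+e_k^2$. By \eqref{eq:bk}, $\sum_k\E|r_k|\lesssim\eta^{1/4}$. The martingale terms also have total variance $\lesssim\eta^{1/4}$. By Doob's inequality, the expectation in part 2 is therefore $\lesssim\eta^{1/8}$. This proves part 2 if $C_\star$ is large. Summing the same identity gives
\begin{equation}\label{eq:energy}
\sum_{k<N}b_k\E\|g_k\|^2\lesssim1 .
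\end{equation}

\subsubsection{Time spent near saddle points}

Let $1\le K'\lesssim1$ bound the Hessians. Choose a smooth $\chi\colon\R\to[0,1]$ that equals one on $[-K',-1/K]$, vanishes outside $[-2K',-1/(2K)]$, and has its first four derivatives $\lesssim1$. Define
\[
u(\theta,\gamma)=\chi\big(\nabla^2L_\gamma(\theta)\big)\nabla L_\gamma(\theta),\qquad u_k=u(\theta_k,\gamma_k).
\]
Writing $\chi(H)=\int\hat\chi(r)e^{irH}\dd r$ and using Duhamel's formula, we see that the first two derivatives of $u$ are $\lesssim1$. Its Jacobian $J_k$ in $\theta$ at $(\theta_k,\gamma_k)$ satisfies
\[
\|J_k-\chi(H_k)H_k\|\lesssim\|g_k\|,\qquad\|u_{k+1}-u_k-J_kD_k\|\lesssim\|D_k\|^2+e_k .
\]
Moreover, $-\ip{u_k}{\chi(H_k)H_kg_k}=-\ip{u_k}{H_ku_k}\ge\|u_k\|^2/(2K)$.

The function $\Omega(u)=(\eta+\|u\|^2)^{1/2}$ is 1-Lipschitz. Its Hessian is at least $\eta\Omega^{-3}I$ and its third derivative is $O(1/\eta)$. Let $\Omega_k=\Omega(u_k)$. Since $(b_k\eta)^{3/2}/\eta\le b_k\eta$, Taylor's formula and Lemma~\ref{lem:step} yield
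\begin{equation}\label{eq:omega}
\E_k\Omega_{k+1}-\Omega_k\ge\frac{b_k\|u_k\|^2}{2K\Omega_k}+\frac{\eta\,\E_k\|J_kD_k\|^2}{2\Omega_k^3}-K^C\big(b_k\|g_k\|^2+b_k\eta+e_k\big).
\end{equation}
Call $k$ a saddle time if $H_k$ has an eigenvalue below $-1/K$ and $\|g_k\|\le K^{-C'}$. We choose the absolute constant $C'\ge1$ so that $\|J_k\|\ge1/(2K)$ at such times. Lemma~\ref{lem:step} then gives $\E_k\|J_kD_k\|^2\gtrsim b_k\eta$.

At a saddle time, the first term on the right of \eqref{eq:omega} is $\gtrsim b_k\sqrt\eta$ if $\|u_k\|^2\ge\eta$, and otherwise the second one is. Both terms are always nonnegative. Summing \eqref{eq:omega}, and using \eqref{eq:energy} and $\Omega_N\lesssim1$, we get
\[
\sum_{k<N}b_k\P(k\text{ is a saddle time})\lesssim\eta^{-1/2}.
\]
By \eqref{eq:energy}, also $\sum_kb_k\P(\|g_k\|>K^{-C'})\lesssim1$. At all remaining times $\theta_k\in\mathcal M(\gamma_k)$. By \eqref{eq:bk}, the average in part 1 is therefore $\lesssim\eta^{1/4}$. \qed

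\subsection{From the empirical risk to a Gaussian field}

From now on $c$ and $C$ denote positive constants that do not depend on $(n,d)$, and ``w.h.p.'' means with probability tending to one. We write $B_R$ for the centred ball of radius $R$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. We use Dudley's entropy bound and Gaussian concentration in their standard forms, and the identity $n\rho^3=d$.

\subsubsection{A comparison lemma}

Let $(f_\alpha)_{\alpha\in\mathsf A}$ be functions of $(z,y)$, with $\mathsf A\subset\R^{2d+2}$. Call the family \emph{admissible} if
\begin{enumerate}
\item[(i)] $|f_\alpha|\le\Lambda:=C\rho^{-1/4}$, and for every probability measure $Q$ and $\epsilon\in(0,1)$ the family is covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon\Lambda$ in $L^2(Q)$;
\item[(ii)] $\E(f_\alpha-f_{\alpha'})^2\le C\rho\|\alpha-\alpha'\|$.
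\end{enumerate}
Let $\G_\alpha=(n\rho^2)^{-1}\sum_i\big(f_\alpha(z_i,y_i)-\E f_\alpha\big)$.

\begin{lemma}\label{lem:comp}
Let $(f_\alpha)$ be admissible.
\begin{enumerate}
\item If $\mathsf A\subset B_R$ with $1\le R\le C/\rho$, then, uniformly in $R$ and $\delta\in(0,2R]$,
\[
\E\sup_{\|\alpha-\alpha'\|\le\delta}|\G_\alpha-\G_{\alpha'}|\le C\sqrt{\delta\log(4R/\delta)}+o(1).
\]
\item Let $\mathsf A=\mathsf A_1\times\mathsf A_2\subset B_C$ and $\E f_\alpha^2\le C\rho$. Let $G$ be a centred Gaussian process with $\E(G_\alpha-G_{\alpha'})^2\le C\|\alpha-\alpha'\|$, whose covariance is uniformly within $o(1)$ of $\rho^{-1}\Cov(f_\alpha,f_{\alpha'})$. Then, for any deterministic $C$-Lipschitz function $P$ on $\mathsf A$,
\[
\inf_{\mathsf A_1}\sup_{\mathsf A_2}\,(P+\G)=\E\inf_{\mathsf A_1}\sup_{\mathsf A_2}\,(P+G/\sqrt d)+o_\P(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider at most $e^{\mathcal H}$ functions, $\mathcal H\ge1$, bounded by $2\Lambda$ and with second moments at most $C\rho r$. By Bernstein's inequality, the expected maximum of the absolute values of the corresponding variables $\G$ is at most
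\begin{equation}\label{eq:bern}
C\big(\sqrt{n\rho r\mathcal H}+\Lambda\mathcal H\big)/(n\rho^2)=C\big(\sqrt{r\mathcal H/d}+\Lambda\rho\mathcal H/d\big).
\end{equation}
For an infinite family with covering numbers as in (i), the same bound holds with $\mathcal H=Cd\log(C\Lambda/\sqrt{\rho r})$ \citep[Proposition 2.1]{GG}.

We chain along nets of mesh $r=\delta,\delta/2,\dots$ down to $\rho$, for which $\mathcal H\le Cd\log(4R/r)$. The first terms in \eqref{eq:bern} sum to at most $C\sqrt{\delta\log(4R/\delta)}$. The second terms sum to $O(\Lambda\rho\log^2\rho)=o(1)$. The remaining increments, over distances $O(\rho)$, contribute $o(1)$ by the bound for infinite families. This proves part 1.

For part 2, we may replace $\mathsf A_1$ and $\mathsf A_2$ by $\delta$-nets with at most $e^{C_\delta d}$ points. By part 1 and Dudley's bound, the expected error vanishes as $d\to\infty$ and then $\delta\to0$. For a fixed $\kappa$ and $B=\kappa d$, let
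\[
\Psi(X)=-\frac1B\log\sum_{\alpha_1}\Big(\sum_{\alpha_2}e^{BX_{\alpha_1\alpha_2}}\Big)^{-1}.
\]
This function is within $2C_\delta/\kappa$ of $\min\max X$. Each first derivative is a product of two softmax weights. Differentiating again, the derivatives of order $j\le3$ are bounded entrywise by $B^{j-1}Q_j(X)$. Here $Q_j$ is a nonnegative array of total mass at most $C$, whose entries are sums of products of boundedly many such weights. In particular, the entries change by a bounded factor when $X$ moves by at most $1/B$ in the supremum norm.

Write $\G=\sum_iY_i$, with $Y_i$ the contribution of observation $i$. For large $d$,
\[
\|Y_i\|_\infty\le2\Lambda\rho/d\le1/B,\qquad\E Y_{i\alpha}^2\le C/(nd),\qquad\E|Y_{i\alpha}|^3\le C\Lambda\rho/(nd^2).
\]
Take $G$ independent of the data. Let $X=P+\sqrt r\,\G+\sqrt{1-r}\,G/\sqrt d$ and $X^{(i)}=X-\sqrt r\,Y_i$. Gaussian integration by parts gives
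\[
2\frac{\dd}{\dd r}\E\Psi(X)=r^{-1/2}\sum_i\E\ip{\nabla\Psi(X)}{Y_i}-d^{-1}\E\ip{\nabla^2\Psi(X)}{\Cov G}.
\]
Expand $\nabla\Psi$ around $X^{(i)}$, which is independent of $Y_i$. The $i$th term, including the factor $r^{-1/2}$, becomes $\E\ip{\nabla^2\Psi(X^{(i)})}{\Cov Y_i}$. By the stability of $Q_3$ and H\"older's inequality, the error is at most $CB^2\max_\alpha\E|Y_{i\alpha}|^3$. Replacing $X^{(i)}$ by $X$ in this expression has the same cost. Therefore
\[
\Big|\frac{\dd}{\dd r}\E\Psi(X)\Big|\le C\kappa^2\Lambda\rho+CB\,\|\Cov\G-d^{-1}\Cov G\|_\infty=o(1).
\]
Finally, the Efron--Stein inequality and the stability of $Q_1$ give $\Var\Psi(P+\G)\le Cn\max_\alpha\E Y_{1\alpha}^2\le C/d$. We conclude by letting $\kappa\to\infty$ and then $\delta\to0$.
\end{proof}

\subsubsection{Local coordinates and the limit field}

Let $A=(I+\theta_*\theta_*^\top)^{1/2}$, $q=Aw$ and $\omega=q-t\theta_*$. Then $(t,\omega)$ is standard Gaussian and is an orthogonal transform of $z$. We regard $a$ as a function of $\omega$. Set
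\[
\theta=\theta_*+\varsigma\rho Ax,\qquad\gamma=\varsigma^2\rho^2s/d,\qquad F(x,s)=\rho^{-2}\big(L_\gamma(\theta)-l(\theta_*)\big),
\]
with $L_0=l$. With $\tau=t/\rho$, the rescaled score is
\begin{equation}\label{eq:score}
h_x:=\frac{z^0+\ip{w}{\theta}}{\varsigma\rho}=\tau+\ip qx=\tau\big(1+\rho\ip{\theta_*}{x}\big)+\ip\omega x .
\end{equation}
Writing $\nu=\|w\|/\sqrt d$, we obtain
\[
F(x,s)=\frac1{n\rho^2}\sum_{i=1}^nf_{x,s}(z_i,y_i),\qquad f_{x,s}=y\Big(\one\{\tau>0\}-\Phi\Big(\frac{h_x}{\nu\sqrt s}\Big)\Big),
\]
where the last term is $\one\{h_x>0\}$ if $s=0$.

Positive values of $s$ are only used for Theorem~\ref{thm:algo}. There $\log n=o(d)$, so that w.h.p.\ all the $\nu_i$ lie in $[1/2,2]$. We may and do replace $\nu$ by its projection onto this interval.

Let
\[
\mu=\bar a/\sqrt{2\pi},\qquad V=\E[a(\omega)\,\omega\omega^\top]/\sqrt{2\pi}.
\]
Then $cI\preceq V\preceq CI$. Bessel's inequality for the Hermite polynomials of degree two gives $\|V-\mu I\|_F\le C$. Let $\mathcal W$ be a white noise on $\R\times\R^d$ with intensity $(2\pi)^{-1/2}\dd\tau\otimes\mathcal N_d(0,I)$, and define
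\[
W(x,s)=\int\Big(\one\{\tau>0\}-\Phi\Big(\frac{\tau+\ip\omega x}{\sqrt s}\Big)\Big)\dd\mathcal W,\qquad F^\infty(x,s)=\frac{x^\top Vx+\mu s}2+\frac{W(x,s)}{\sqrt d}.
\]
The squared $L^2$ distance between the distribution functions of two variables $X$ and $Y$ is $\E|X-Y|-\frac12\E|X-X'|-\frac12\E|Y-Y'|$, where primes denote copies and all four variables are independent. Hence
\begin{equation}\label{eq:vario}
\E\big(W(x,s)-W(x',s')\big)^2=\frac1\pi\Big(\sqrt{\|x-x'\|^2+s+s'}-\sqrt{s/2}-\sqrt{s'/2}\Big).
\end{equation}
In particular, $W(\cdot,0)$ is a multiple of L\'evy's Brownian field.

Let $\mathsf I\subset(0,\infty)$ be a fixed compact interval. For $s\in\mathsf I$ and $v\in B_1$, consider $f_{x,s}$ and its derivatives $\partial_vf_{x,s}$, $\partial_v^2f_{x,s}$ and $\partial_sf_{x,s}$, where $\partial_v$ acts on $x$. In the directional derivatives we truncate the factor $\ip qv$ at $\pm T$, with $T=\rho^{-1/8}$.

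\begin{lemma}\label{lem:verify}
Fix $C_1$ and $R$.
\begin{enumerate}
\item The families $f_{x,0}$ and $\partial_vf_{x,s}$ are admissible on $\|x\|\le C_1/\rho$. On $\|x\|\le R$, all five families are admissible and have second moments $O(\rho)$.
\item The truncation changes $\partial_vF$ and $\partial^2_vF$ by $o_\P(1)$, and their means by $o(1)$, uniformly in $(x,s,v)$.
\item Uniformly on $\|x\|\le R$, the means of the five families divided by $\rho^2$, and their joint covariances divided by $\rho$, are within $o(1)$ of the corresponding means for $F^\infty$ and covariances for $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each family is built by boundedly many sums and products from bounded scalars, fixed bounded functions, and fixed functions of bounded variation applied to a vector space of dimension at most $d+1$. This gives (i), by the standard covering bound for VC-subgraph classes. For $s=0$, (ii) follows from
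\[
\E(f_{x,0}-f_{x',0})^2=\angle(\theta,\theta')/\pi\le C\rho\|x-x'\|.
\]
For $\|x\|\le C_1/\rho$, the variable $h_x$ is centred Gaussian with standard deviation of order $1/\rho$. Given $h_x$, each $\ip qv$ is Gaussian with mean $O(\rho|h_x|)$ and bounded variance. The three derivatives above, and the derivatives of all four smoothed families along unit directions of the parameters, are bounded by $e^{-ch_x^2}$ times a fixed polynomial in the absolute values of at most three such variables. Their second moments are thus $O(\rho)$. Integrating along segments gives (ii). The bound $\E f_{x,s}^2\le C\rho$ on $B_R$ follows from (ii) and the case $x=0$.

The truncation error is at most $C(n\rho^2)^{-1}\sup_v\sum_i(|\ip{q_i}v|-T/2)_+^2$. The square root of this sum equals
\[
\max_{u\in\R^n,\ \|u\|\le1}\Big\{\sum_iu_i\ip{q_i}v-\frac T2\|u\|_1\Big\}.
\]
By the Sudakov--Fernique inequality, its expected supremum over $v$ is at most $C\sqrt d+C\sqrt n\,e^{-cT^2}\le C\sqrt d$. The error is therefore $O_\P(d/(n\rho^2))=O_\P(\rho)$. The means change by $O(\rho^{-2}e^{-cT^2})$.

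For part 3, we integrate over $\tau$, whose density is $\rho(2\pi)^{-1/2}e^{-\rho^2\tau^2/2}$. We use \eqref{eq:score}, $y^2=1$, $q=\omega+\rho\tau\theta_*$ and $\zeta=\rho\tau a(\omega)+O(\rho^2\tau^2)$. Given $\tau$, we also have $\nu-1=O(d^{-1/2}(1+|\tau|))$ in every $L^r$. For small $\rho$, all the functions are bounded by a polynomial in $|\tau|$ and $|\ip\omega v|$ times $\exp\{-c(|\tau|-2|\ip\omega x|)_+^2\}$. We can therefore replace the Gaussian factor in the density and $\nu$ by $1$, $q$ by $\omega$, and $\zeta$ by $\rho\tau a$. The cost in the normalised means and second moments is $O(\rho+d^{-1/2})$.

The resulting second moments are the covariances of $W$ and of its derivatives, and the products of means are negligible. The means follow from the identity
\[
\int\tau\Big(\one\{\tau>0\}-\Phi\Big(\frac{\tau+u}{\sqrt s}\Big)\Big)\dd\tau=\frac{u^2+s}2
\]
and its derivatives in $u$ and $s$.
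\end{proof}

Lemmas~\ref{lem:comp} and~\ref{lem:verify} allow us to transfer an inf--sup of these quantities over bounded sets from $F^\infty$ to $F$. Several families can be combined by adding a discrete coordinate to $\alpha$. We refer to this as the \emph{transfer principle}.

We shall use the notation
\begin{equation}\label{eq:consts}
\sigma(s)^2=\frac{(2s)^{-3/2}}{2\pi},\qquad s_*=\tfrac12\bar a^{-4/3},\qquad r_*=\sqrt{3s_*}.
\end{equation}
With it, $\sigma(s)=\mu(s_*/s)^{3/4}$ and $\mathcal A=\frac92\mu s_*=\frac32\mu r_*^2$.

\subsection{Proof of Theorem \ref{thm:static}}

\subsubsection{The minimum of the limit field on a sphere}

We use the following result of \citet[Theorem 1]{CS}. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H$ be the centred Gaussian process on the unit sphere of $\R^d$ with covariance $\xi(\ip x{x'})$. Then
\begin{equation}\label{eq:CS}
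\lim_{d\to\infty}\frac{\E\max H}{\sqrt d}=\inf_\phi\frac12\Big(\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big),
\end{equation}
where $\phi$ ranges over the positive, continuous, concave, non-increasing functions on $[0,1]$. In their notation, $\phi(r)=L-\int_0^r\alpha$ and $h^2=\xi'(0)$. By rotation invariance, the random linear part of $H$ is asymptotically equivalent to their external field.

\begin{lemma}\label{lem:sphere}
$d^{-1/2}\,\E\max_{\|x\|=1}W(x,0)\to2\sigma(1/3)=2\mu r_*^{3/2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:vario}, on the unit sphere and up to an additive centred Gaussian constant, $W(\cdot,0)$ has covariance $\xi(\ip x{x'})$, where
\[
\xi(r)=\frac{\sqrt2}{2\pi}\big(1-\sqrt{1-r}\big),\qquad\xi''(r)=\sigma(1-r)^2 .
\]
The Taylor coefficients of $\xi$ are nonnegative. Let $\xi_J$ be its Taylor polynomial of degree $J$. By Dudley's bound and dominated convergence, the process with covariance $\xi-\xi_J$ has expected maximum at most $\epsilon_J\sqrt d$, where $\epsilon_J\to0$. It is thus enough to show that the value of \eqref{eq:CS} for $\xi_J$ tends to
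\[
\tfrac23\sqrt{\xi''(2/3)}+\int_{2/3}^1\sqrt{\xi''}=\tfrac23\sigma(1/3)+\tfrac43\sigma(1/3).
\]
For the upper bound, use $\xi_J''\le\xi''$ and take $\phi(r)=\epsilon+1/\sigma(\min\{1-r,1/3\})$, with $\epsilon\to0$. This function is concave because $1/\sigma(s)$ is a multiple of $s^{3/4}$.

For the lower bound, let $k_J=\min_{0<r\le2/3}\xi_J'(r)/r$. The ratio $\xi'(r)/r$ is smallest at $r=2/3$, where it equals $\xi''(2/3)$. Hence $k_J\to\xi''(2/3)$. Since $\phi$ is non-increasing, integration by parts gives
\[
\xi_J'(0)\phi(0)+\int_0^{2/3}\xi_J''\phi\ge k_J\int_0^{2/3}\phi .
\]
By the inequality between arithmetic and geometric means, the functional in \eqref{eq:CS} is at least $\frac23\sqrt{k_J}+\int_{2/3}^1\sqrt{\xi_J''}$. This has the required limit.
\end{proof}

\subsubsection{Conclusion of the proof}

\emph{Localisation.} By \ref{A2}, $\mathcal R(\theta)-\mathcal R(\theta_*)$ is the integral of $|\zeta|$ over the wedge where the two classifiers disagree. It is therefore at least $c\,\angle(\theta,\theta_*)^2$. The VC inequality gives $\sup|l-\mathcal R|=O_\P(\sqrt{d/n})$. Hence w.h.p.\ every $\theta$ with $l(\theta)\le l(\theta_*)$ satisfies $\|\theta-\theta_*\|\le1$.

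In this region $\E F(x,0)\ge c\|x\|^2$. By Lemma~\ref{lem:comp}, the supremum of $|F(\cdot,0)-\E F(\cdot,0)|$ over its intersection with $B_R$ has expectation at most $C\sqrt R$. Markov's inequality on dyadic shells gives
\begin{equation}\label{eq:loc}
\P\big(\{F(\cdot,0)\le0\}\subset B_R\big)\ge1-CR^{-3/2}-o(1).
\end{equation}

\emph{The profile.} Let $\mathsf E$ be the span of the eigenvectors of $V$ whose eigenvalues differ from $\mu$ by more than $d^{-1/4}$. Then $\dim\mathsf E\le C\sqrt d$. Write $x=x_1+x_2$ with $x_1\in\mathsf E$ and $x_2\in\mathsf E^\perp$. The field $W(\cdot,0)$ is symmetric in law and $\frac12$-self-similar, and has stationary isotropic increments. For fixed $x_1$ and $r$, Lemma~\ref{lem:sphere} applied in $\mathsf E^\perp$ therefore gives
\begin{equation}\label{eq:profile}
\min_{\|x_2\|=r}F^\infty(x_1+x_2,0)=\tfrac12x_1^\top Vx_1+\tfrac12\mu r^2-2\mu r_*^{3/2}\sqrt r+o_\P(1).
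\end{equation}
Deviations of a fixed size have probability at most $e^{-cd}$, while a net of fixed mesh for $(x_1,r)$ has $e^{O(\sqrt d)}$ points. Together with Dudley's bound on the modulus of continuity, this makes \eqref{eq:profile} uniform on bounded sets.

The deterministic function in \eqref{eq:profile} has a well-separated minimum at $x_1=0$, $r=r_*$, with value $-\frac32\mu r_*^2=-\mathcal A$. Apply the transfer principle to $B_R$ and to the set $\{x\in B_R:\|x_1\|+|\|x_2\|-r_*|\ge\epsilon\}$, and then let $R\to\infty$ in \eqref{eq:loc}. It follows that $\min F(\cdot,0)\to-\mathcal A$ in probability. It also follows that the coordinates of $\hat\theta$ satisfy $\|\hat x_1\|\to0$ and $\|\hat x_2\|\to r_*$.

By \eqref{eq:score}, $\angle(\theta,\theta_*)=\rho\|x\|+O(\rho^2)$ on bounded sets. By Lemma~\ref{lem:verify}, the excess risk there is $\rho^2(\frac12x^\top Vx+o(1))$. The two remaining limits are thus $r_*$ and $\frac12\mu r_*^2=\mathcal A/3$. \qed

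\medskip
We record two by-products. The profile in \eqref{eq:profile} exceeds $1$ outside some fixed ball $B_{R_1}$, so the same argument shows that
\begin{equation}\label{eq:sublevel}
\{F(\cdot,0)\le0\}\subset B_{R_1}\quad\text{w.h.p.}
\end{equation}
Next, apply the transfer principle to the differences $f_{x,0}-f_{x',0}$. For every $\epsilon>0$, it yields $\delta_\epsilon>0$ such that w.h.p.
\begin{equation}\label{eq:modulus}
|F(x,0)-F(x',0)|\le\epsilon\quad\text{whenever }x'\in B_{R_1}\text{ and }\|x-x'\|\le\delta_\epsilon .
\end{equation}

\subsection{Proof of Theorem \ref{thm:algo}}

Below, $\nabla$ acts on $x$ when applied to $F$, $F^\infty$ or $W$. Define
\[
m_*(s)=\begin{cases}2\sigma(s),&s\le s_*,\\ \mu+\sigma(s)^2/\mu,&s>s_*.\end{cases}
\]
We show that, up to a small error, $2\partial_sF\ge m_*(s)$ at all approximate local minima. The theorem then rests on the identity
\begin{equation}\label{eq:identity}
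\frac12\int_0^\infty\big(m_*(s)-\mu\big)\dd s=\mu s_*\Big(4-\frac12+1\Big)=\mathcal A ,
\end{equation}
which follows from \eqref{eq:consts}.

\subsubsection{Local minima of the limit field}

\begin{lemma}\label{lem:gausslocal}
For every $\epsilon>0$ there is $S$ with the following property. For all $R$, $\mathsf I$ and $\epsilon'>0$ there is $\delta>0$ such that, w.h.p., every $(x,s)\in B_R\times\mathsf I$ with $\|\nabla F^\infty(x,s)\|\le\delta$ satisfies:
\begin{enumerate}
\item if $\nabla^2F^\infty(x,s)\succeq-\delta I$, then $2\partial_sF^\infty(x,s)\ge m_*(s)-\epsilon'/2$;
\item if $s\ge S$, then $F^\infty(x,s)\le\mu s/2+\epsilon/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:vario}, the derivatives of $W$ are jointly stationary in $x$. Its directional derivatives of any fixed positive order have bounded variance for $s\in\mathsf I$. By Dudley's bound and concentration, w.h.p.\ the derivatives of $F^\infty$ in $(x,s)$ of orders one to three have operator norms at most $C$ on $B_{R+1}\times\mathsf I$. We work on this event, and write $H=\nabla^2F^\infty$ and $m=2\partial_sF^\infty$.

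\emph{Step 1: the spectrum of the Hessian.} Differentiating \eqref{eq:vario} gives, with $\sigma=\sigma(s)$,
\begin{gather*}
\Cov(\partial_{ij}W,\partial_{kl}W)=\sigma^2(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\\
\Cov(\partial_{ij}W,2\partial_sW)=\sigma^2\delta_{ij},\qquad\Var(2\partial_sW)=\sigma^2 .
\end{gather*}
At each point, therefore, $m\sim\mathcal N(\mu,\sigma^2/d)$ and
\[
H-mI=(V-\mu I)+\sigma\,\Gamma/\sqrt d,
\]
where $\Gamma$ is a GOE matrix with off-diagonal variance one. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. We apply Wigner's theorem, Gaussian concentration and the bound $\|V-\mu I\|_F\le C$. They show that the spectral distribution of $(H-mI)/\sigma$ is within any fixed bounded-Lipschitz distance of $\mathrm{sc}$, except with probability $e^{-cd^2}$.

A net of fixed mesh has $e^{O(d)}$ points, so the convergence is uniform on $B_R\times\mathsf I$. In particular, w.h.p.,
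\begin{equation}\label{eq:edge}
H\succeq-\delta I\quad\Longrightarrow\quad m\ge2\sigma(s)-2\delta .
\end{equation}

\emph{Step 2: excluding the intermediate values of $m$.} Fix $s>s_*$ in $\mathsf I$ and $m_0\in[2\sigma,m_*(s))$. Write $m_0=\lambda+\sigma^2/\lambda$, with $\sigma\le\lambda<\mu$. The logarithmic potential of the semicircle law is
\[
\mathcal P:=\int\log|m_0+\sigma u|\,\mathrm{sc}(\dd u)=\log\lambda+\frac{\sigma^2}{2\lambda^2}.
\]
Let $\Sigma=\mathcal P-\log\mu-(m_0-\mu)^2/(2\sigma^2)$. As a function of $m_0$, it has derivative $(\mu-\lambda)/\sigma^2$, and it vanishes at $\lambda=\mu$. Hence $\Sigma=-4\kappa$ for some $\kappa>0$. Choose $b>0$ such that
\[
\tfrac12\int\log\big((m_0+\sigma u)^2+b\big)\,\mathrm{sc}(\dd u)\le\mathcal P+\kappa .
\]
For a small fixed $r>0$, suppose that some $x\in B_R$ satisfies
\begin{equation}\label{eq:badpoint}
\|\nabla F^\infty(x,s)\|\le r^2,\qquad|m(x,s)-m_0|\le r^2 .
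\end{equation}
By Taylor's formula, the ellipsoid $x+(H(x,s)^2+bI)^{-1/2}B_r$ is contained in
\[
\mathcal E=\big\{x'\in\R^d:\|\nabla F^\infty(x',s)\|\le r+C_br^2,\ |m(x',s)-m_0|\le C_br\big\}.
\]
By Step 1, if $r$ is small, then w.h.p.\ any such ellipsoid has volume at least $\vol(B_r)e^{-d(\mathcal P+2\kappa)}$.

On the other hand, $\nabla F^\infty=Vx+\nabla W/\sqrt d$, and $(\nabla W,m)$ is stationary in $x$. Fubini's theorem and $\det V=\mu^de^{o(d)}$ give, for small $r$ and large $d$,
\[
\E\vol(\mathcal E)=\frac{\vol(B_{r+C_br^2})}{\det V}\,\P\big(|m-m_0|\le C_br\big)\le\vol(B_r)\,e^{d(\Sigma-\mathcal P+\kappa)}.
\]
By Markov's inequality, a point satisfying \eqref{eq:badpoint} exists with probability at most $e^{-\kappa d}+o(1)$. By the derivative bounds, there is then a neighbourhood of $(m_0,s)$ which, w.h.p., is avoided by the pair $(m(x,s'),s')$ whenever $x\in B_R$ and $\|\nabla F^\infty(x,s')\|\le r^2/2$.

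The compact set $\{(m,s):s\in\mathsf I,\ 2\sigma(s)\le m\le m_*(s)-\epsilon'/2\}$ contains no point with $s\le s_*$. It is thus covered by finitely many of these neighbourhoods. For small $\delta$, they still cover it when the lower bound is relaxed to $2\sigma(s)-2\delta$. Together with \eqref{eq:edge}, this proves part 1.

\emph{Step 3: large $s$.} By Dudley's bound and concentration on balls of integer radius, w.h.p.\ $\|\nabla W(x,1)\|\le C\sqrt d\,(1+\|x\|)$ for all $x$, with $C$ absolute. By \eqref{eq:vario}, $\nabla W(\cdot,s)$ has the law of $s^{-1/4}\nabla W(\cdot/\sqrt s,1)$. Using a finite grid in $s$, we get w.h.p.
\[
\|\nabla W(x,s)\|\le2C\sqrt d\,s^{-1/4}(1+\|x\|),\qquad x\in B_R,\quad s\in\mathsf I\cap[1,\infty).
\]
Recall that $V\succeq cI$. If $S$ is large, $s\ge S$ and $\|\nabla F^\infty\|\le\delta\le1$, it follows that $\|x\|\le C(\delta+S^{-1/4})$. Since $\sup_{s\in\mathsf I}|W(0,s)|=O_\P(1)$, we conclude that
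\[
F^\infty(x,s)-\mu s/2\le C(\delta+S^{-1/4})^2+o_\P(1).
\]
Here $C$ does not depend on $R$ or $\mathsf I$, which proves part 2.
\end{proof}

\subsubsection{Local minima of the smoothed empirical risk}

\begin{proposition}\label{prop:land}
Let $\epsilon$ and $S$ be as in Lemma~\ref{lem:gausslocal}. Fix $\mathsf I$, $C_1\ge1$ and $\epsilon'>0$, and let $\delta_n\to0$. W.h.p., the following hold for all $s\in\mathsf I$ and $\|x\|\le C_1/\rho$.
\begin{enumerate}
\item If $\|x\|\ge1/(C_1\rho)$, then $\ip{\nabla F(x,s)}x\ge0$.
\item If $\|\nabla F(x,s)\|\le\delta_n$ and $\nabla^2F(x,s)\succeq-\delta_nI$, then $2\partial_sF(x,s)\ge m_*(s)-\epsilon'$. If in addition $s\ge S$, then $F(x,s)\le\mu s/2+\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\ip{\nabla f_{x,s}}x=y(\tau-h_x)\mathsf k$, where $\mathsf k=\varphi(h_x/(\nu\sqrt s))/(\nu\sqrt s)$ satisfies
\[
c\,\one\{|h_x|\le1\}\le\mathsf k\le Ce^{-ch_x^2}.
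\]
By \eqref{eq:score}, given $h_x$, the variable $\tau$ is Gaussian with mean $O(|h_x|)$ and standard deviation of order $\|x\|$. Hence $|\tau|\ge c\|x\|$ with conditional probability at least $1/2$. By \ref{A2}, $\zeta\tau\ge c|\tau|\min\{\rho|\tau|,1\}$ and $|\zeta|\le C\rho|\tau|$. Since $\rho\|x\|\le C_1$, we get
\[
\E[\zeta\tau\mathsf k]\ge c\rho^2\|x\|^2,\qquad\E|\zeta h_x\mathsf k|\le C\rho^2(1+\|x\|).
\]
Therefore $\E\ip{\nabla F}x\ge c\|x\|^2-C$.

By Lemmas~\ref{lem:comp} and~\ref{lem:verify}, up to a single $o_\P(1)$ truncation error, the supremum of $\|\nabla F-\E\nabla F\|$ over $B_R\times\mathsf I$ has expectation at most $C\sqrt R$. We apply Markov's inequality on dyadic shells. For a large fixed $R$, with probability at least $1-CR^{-1/2}-o(1)$,
\[
\ip{\nabla F(x,s)}x\ge c\|x\|^2/2\qquad\text{for all }R\le\|x\|\le C_1/\rho\text{ and }s\in\mathsf I .
\]
As $R$ is arbitrary, this proves part 1 and reduces part 2 to a fixed ball $B_R$.

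Consider the nonnegative quantities
\begin{align*}
\mathcal J_1&=\inf_{B_R\times\mathsf I}\max\Big\{\sup_{v\in B_1}\partial_vF,\ \sup_{v\in B_1}(-\partial_v^2F),\ 2\partial_sF-m_*(s)+\epsilon'\Big\},\\
\mathcal J_2&=\inf_{B_R\times(\mathsf I\cap[S,\infty))}\max\Big\{\sup_{v\in B_1}\partial_vF,\ \mu s/2+\epsilon-F\Big\}.
\end{align*}
By Lemma~\ref{lem:gausslocal}, their analogues for $F^\infty$ are w.h.p.\ at least $\min\{\delta,\epsilon/2,\epsilon'/2\}$. By the transfer principle, $\mathcal J_1$ and $\mathcal J_2$ are w.h.p.\ larger than $\delta_n$. At a point as in part 2, the last entry of each maximum must then be positive.
\end{proof}

\subsubsection{Conclusion of the proof}

Let $\epsilon=\min\{\varepsilon,\mathcal A\}/11$. Take $S$ from Lemma~\ref{lem:gausslocal}, large enough that $\frac12\int_S^\infty(m_*-\mu)\le\epsilon$. Let $(x_k,s_k)$ be the local coordinates of $(\theta_k,\gamma_k)$, so that $s_k=\mathsf s(k/N)/\varsigma^2$. Since $1\le\varsigma^2\le1+C_0^2$, we can choose $c_\varepsilon$ so that
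\[
s_0\ge2S,\qquad s_N\le S,\qquad\frac12\int_0^{s_N}m_*\le\epsilon,\qquad2\sqrt{s_N}\le\delta_\epsilon ,
\]
with $\delta_\epsilon$ as in \eqref{eq:modulus}. Let $\mathsf I$ be a fixed compact interval containing all the $s_k$, and let $\epsilon'=\epsilon/\max\mathsf I$.

Since $1/n\le\rho^2/d\le1$, Assumption~\ref{S1} holds for large $n$. If $\theta_k\in\mathcal M(\gamma_k)$, then $\|\nabla F(x_k,s_k)\|\le\delta_n$ and $\nabla^2F(x_k,s_k)\succeq-\delta_nI$, with $\delta_n=C/(K\rho)\to0$. We condition on data for which Proposition~\ref{prop:land} holds with a large $C_1$, for which \eqref{eq:sublevel} and \eqref{eq:modulus} hold, and for which $|\min F(\cdot,0)+\mathcal A|\le\epsilon$. We take the absolute constant $p$ so large that Theorem~\ref{thm:general} applies and that every error of the form $K^C\eta^{1/9}$ below, with $C$ absolute, is $o(1/n)$.

\emph{The iterates remain bounded.} Let $\psi(\theta)$ be a fixed smooth non-decreasing function of $\|\theta-\theta_*\|$, equal to $0$ up to $2C_0$ and to $1$ beyond $2C_0+1$. We have $\ip{\nabla L_\gamma(\theta)}{\theta-\theta_*}=\rho^2\ip{\nabla F}x$. Part 1 of Proposition~\ref{prop:land} thus gives $\ip{\nabla\psi}{\nabla L_{\gamma_k}}\ge0$ everywhere. By Lemma~\ref{lem:step},
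\[
\E_k\psi(\theta_{k+1})\le\psi(\theta_k)+K^Cb_k\eta .
\]
Since $\psi(\theta_0)=0$, optional stopping shows that $\max_k\|\theta_k-\theta_*\|\le2C_0+1$, except with probability $K^C\eta^{1/4}$. On this event, part 2 of Proposition~\ref{prop:land} applies whenever $\theta_k\in\mathcal M(\gamma_k)$.

\emph{The smoothed value reaches $-\mathcal A$.} A fraction of the indices $k$, bounded away from zero, satisfy $s_k\ge S$. By part 1 of Theorem~\ref{thm:general}, w.h.p.\ one of them, say $j$, has $\theta_j\in\mathcal M(\gamma_j)$. Then $F(x_j,s_j)\le\mu s_j/2+\epsilon$. In local coordinates, part 2 of Theorem~\ref{thm:general} gives
\[
F(x_N,s_N)\le F(x_j,s_j)-\sum_{k=j}^{N-1}(s_k-s_{k+1})\,\partial_sF(x_k,s_k)+o_\P(1).
\]
Each term of the sum is at most $K^C/N$ in absolute value. By part 1 of Theorem~\ref{thm:general}, the indices with $\theta_k\notin\mathcal M(\gamma_k)$ therefore contribute $o_\P(1)$. At the other indices, $2\partial_sF\ge m_*(s_k)-\epsilon'$. Comparing the sum with an integral and using \eqref{eq:identity}, we obtain w.h.p.
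\[
F(x_N,s_N)\le\frac{\mu s_j}2-\frac12\int_{s_N}^{s_j}m_*+2\epsilon\le-\frac12\int_0^{s_j}(m_*-\mu)+3\epsilon\le-\mathcal A+4\epsilon .
\]

\emph{Removing the smoothing.} We have shown that $F(x_N,s_N)\le\min F(\cdot,0)+5\epsilon$. The left side is the average of $F(x',0)$ over $x'=x_N+\sqrt{s_N/d}\,A^{-1}Z$. By Markov's inequality, $F(x',0)\le\min F(\cdot,0)+10\epsilon$ with probability at least $1/2$ over $Z$. Likewise, $\|x'-x_N\|\le2\sqrt{s_N}$ with probability at least $3/4$. Hence some $x'$ has both properties.

For this point, $F(x',0)\le-\mathcal A+11\epsilon\le0$, so that $x'\in B_{R_1}$ by \eqref{eq:sublevel}. Finally, \eqref{eq:modulus} gives $F(x_N,0)\le\min F(\cdot,0)+11\epsilon$, and so $l(\theta_N)\le\min l+\varepsilon\rho^2$. \qed

\end{document}
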